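# Smooth Parametrizations of Low-Rank Spectral Sets: Fourth Order Is Necessary and Sufficient for the Ball and the Box

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider optimization over symmetric $n\times n$ matrices of rank at most $r<n$ in a convex spectral set, and ask which order of criticality in a smooth parametrization guarantees F-stationarity for every smooth objective. For the spectrahedron, second order is known to suffice. For the Frobenius ball and the symmetric box, we prove that every $C^\infty$ parametrization, of any dimension, has a third-order critical point that is not F-stationary, already when the objective is the squared distance to a feasible matrix. An explicit parametrization shows that fourth order suffices. If an objective-independent penalty is allowed, the optimal order is three. The lower bounds hold for every closed convex spectral set whose low-rank part contains a matrix of rank $r-1$ and lies in neither semidefinite cone. Finally, we determine the optimal order of every closed congruence-invariant set of singular symmetric matrices. Among congruence-invariant relaxations, second order can be restored only by raising the rank to at least $\min\{2r,n\}$.

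**Keywords** Matrix optimization · Low-rank spectral set · Stationary point · Smooth parametrization · Higher-order criticality

**Mathematics Subject Classification** 90C26 · 90C30 · 90C46

## 1 Introduction

Li, Xiu and Zhou [1] studied optimization over the intersection of the symmetric matrices of rank at most $r$ with one of three spectral sets: the Frobenius ball, the symmetric box and the spectrahedron. They showed that local minimizers are F-stationary. For a convex objective, they also showed that a rank-deficient F-stationary point in the interior of the spectral set is a global minimizer [1, Theorem 6.2]. In computations, a low-rank set is often replaced by a smooth parametrization, so one would like to replace F-stationarity in these results by a derivative test on the parameters. The earlier work on this question falls into three groups.

The first group analyzes particular parametrizations. For the factorization $UU^\top$ of Burer and Monteiro [2], second-order critical points give stationary points of the matrix problem under regularity assumptions [3]. Ha, Liu and Barber [4] proved this for the factorization $LR^\top$ of rectangular matrices. Levin, Kileel and Boumal [5] named this property "$2\Rightarrow1$" and characterized it. Their Proposition 2.7 establishes it for the low-rank spectrahedron.

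The second group concerns obstructions. By [5, Theorem 2.4], first-order criticality is insufficient in any parametrization wherever the tangent cone is not a subspace. The second-order obstructions in [5, Section 5.3] concern multilinear parametrizations. Section 6 of [5] asks whether some sets admit no parametrization at all with the property "$2\Rightarrow1$". We know of no published result of this kind for a set of low-rank matrices.

The third group studies higher-order criticality. Anandkumar and Ge [6] showed that third-order criticality can be checked in polynomial time and gave an algorithm that converges to such points. They also showed that finding a fourth-order critical point is NP-hard in general.

In this paper, we show that two of the three sets of [1] admit no parametrization with the property "$2\Rightarrow1$", and we determine exactly what replaces it. The table gives the least order of criticality that guarantees F-stationarity, over all smooth parametrizations, for $1\le r<n$.

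| Spectral set | Without a penalty | With an objective-independent penalty |
|---|---|---|
| Ball, box or whole space | exactly 4 | exactly 3 |
| Spectrahedron (known [5]) | at most 2 | at most 2 |

The lower bounds need no assumption of algebraicity, symmetry, properness or dimension. The failure occurs for the projection problem with a feasible target. The cause is that the last eigenvalue can take either sign. A smooth parametrization must either prevent that eigenvalue from changing sign or, on a dense set, commit to its eigenvector before the change.

A familiar remedy is to write $X=UU^\top-VV^\top$ with $r$ columns in each factor, which doubles the rank. We prove that, among closed congruence-invariant sets of singular matrices, only the sets of the form $\{UU^\top-VV^\top\}$ have order less than four. All our bounds concern derivative tests on parameters. They are not hardness results for the matrix problem itself.

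Section 2 gives the definitions, and Section 3 contains the local analysis. Section 4 proves the lower bounds, and Section 5 constructs parametrizations that attain them. Section 6 treats relaxations of the rank, and Section 7 concludes.

## 2 Preliminaries

Throughout, smooth means $C^\infty$. We consider
$$\min f(X)\quad\text{s.t.}\quad X\in\Omega, \tag{1}$$
where $f:\mathbb S^n\to\mathbb R$ is smooth and $\Omega\subseteq\mathbb S^n$ is closed. Our main case is $\Omega=\mathbb S^n(r)\cap\mathcal C$ with $1\le r<n$. Here $\mathbb S^n(r)$ is the set of symmetric matrices of rank at most $r$, and $\mathcal C$ is a closed convex spectral set, that is, a closed convex set invariant under orthogonal similarity. We write $\mathcal C_0:=\mathbb S^n$ and, as in [1],
$$\mathcal C_1:=\{\|X\|_F\le1\},\qquad \mathcal C_2:=\{-tI\preceq X\preceq tI\}\ \ (t>0),\qquad \mathcal C_3:=\{X\succeq0,\ \operatorname{Tr}X=1\}.$$

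The inertia $\operatorname{In}(X)=(n_+(X),n_-(X))$ counts the positive and the negative eigenvalues. The $j$th largest absolute eigenvalue is $\lambda_j^{\rm abs}(X)$, with $\lambda_0^{\rm abs}:=+\infty$. We put $f_Y(X):=\frac12\|X-Y\|_F^2$.

The Fréchet normal cone $N^F_\Omega(X)$ consists of the matrices $E$ with $\langle E,X'-X\rangle\le o(\|X'-X\|_F)$ for $X'\in\Omega$. A point $X\in\Omega$ is *F-stationary* if $-\nabla f(X)\in N^F_\Omega(X)$. For the three sets of [1], this agrees with the definition there [1, Theorem 4.1]. We use only the elementary inclusion
$$N^F_{\mathbb S^n(r)}(X)+N^F_{\mathcal C}(X)\subseteq N^F_{\mathbb S^n(r)\cap\mathcal C}(X) \tag{2}$$
and the following facts [1, Lemma 4.1 and Proposition 4.1].

- If $\operatorname{rank}X=r$, every symmetric matrix with range in $\ker X$ is normal to $\mathbb S^n(r)$ at $X$.
- If $\|X\|_F=1$, then $\rho X$ is normal to $\mathcal C_1$ at $X$ for $\rho\ge0$.
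- If $E_\pm\succeq0$ has range in $\ker(X\mp tI)$, then $E_+-E_-$ is normal to $\mathcal C_2$ at $X$.

Let $\mathcal M$ be a finite-dimensional smooth manifold without boundary, not necessarily connected. When a point $y\in\mathcal M$ is fixed, $d$ denotes the distance to $y$ in a chart.

**Definition 2.1** [6] A point $y$ is *$k$-critical* for a smooth function $g$ on $\mathcal M$ if $g\ge g(y)-c\,d^{k+1}$ near $y$ for some constant $c$.

For $k=1,2$, these are the usual first- and second-order necessary conditions. If $y$ is $k$-critical for $g$ and a smooth map $\pi$ sends $w$ to $y$, then $w$ is $k$-critical for $g\circ\pi$.

**Definition 2.2** A *parametrization* of $\Omega$ is a smooth map $\varphi:\mathcal M\to\mathbb S^n$ with $\varphi(\mathcal M)=\Omega$. A *penalty* for $\varphi$ is a smooth function $h\ge0$ on $\mathcal M$ with $\varphi(h^{-1}(0))=\Omega$. The pair $(\varphi,h)$ has *order at most $k$* if, for every smooth $f$, the map $\varphi$ sends each $k$-critical point of $f\circ\varphi+h$ to an F-stationary point of (1).

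We write $\operatorname{ord}(\Omega)$ for the least order attainable with $h=0$, and $\operatorname{ord}_{\rm pen}(\Omega)$ for the least order attainable with any penalty. Either value may be $\infty$. For example, the map $U\mapsto UU^\top$ on the unit sphere of $\mathbb R^{n\times r}$ gives $\operatorname{ord}(\mathbb S^n(r)\cap\mathcal C_3)\le2$ [5, Proposition 2.7].

## 3 Schur Complements

In this section, we fix a pair $(p,q)$ and a smooth map $\varphi:\mathcal M\to\mathbb S^n$ whose image satisfies the following condition.

**(P)** Every matrix in the image is singular, and none has both $n_+>p$ and $n_->q$.

If the image lies in $\mathbb S^n(r)$, then (P) holds whenever $p+q=r-1$. Put $s:=p+q$, $m:=n-s$ and
$$\Sigma:=\{y\in\mathcal M:\operatorname{In}(\varphi(y))=(p,q)\}.$$
For $y\in\Sigma$, let $\nu(y)\in\{1,2,\dots,\infty\}$ be the supremum of the integers $k$ such that $\lambda^{\rm abs}_{s+1}(\varphi)=O(d^k)$ near $y$.

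Fix $y\in\Sigma$ and $X:=\varphi(y)$. In an eigenbasis of $X$ with the kernel last, write
$$\varphi=\begin{bmatrix}A&B\\B^\top&D\end{bmatrix},\qquad \psi:=D-B^\top A^{-1}B,\qquad z:=\operatorname{Tr}\psi. \tag{3}$$
Here $A(y)$ is invertible, $B(y)=0$ and $D(y)=0$. We identify $\ker X$ with $\mathbb R^m$. If $s=0$, then $\psi=\varphi$.

**Lemma 3.1** *Near $y$, the matrix $\psi$ is singular and is positive or negative semidefinite. In particular, $\|\psi\|_F\le|z|$, and $\Sigma$ coincides locally with $\{z=0\}$. At each point of this set, $z$ vanishes to order exactly $\nu$, and $\psi$ vanishes to order at least $\nu$.*

*Proof.* We have $\varphi=T^\top\operatorname{Diag}(A,\psi)T$, where $T$ and $T^{-1}$ are bounded near $y$. Thus $\operatorname{In}(\varphi)=(p,q)+\operatorname{In}(\psi)$, and the first two statements follow from (P).

The singular values of $\varphi$ and of $\operatorname{Diag}(A,\psi)$ agree up to bounded factors. Near $y$, the $(s+1)$st singular value of the latter is $\|\psi\|_2$, and $\|\psi\|_2\le|z|\le m\|\psi\|_2$. This gives the last statement. □

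**Lemma 3.2** *Let $y\in\Sigma$.*

(i) *There are a unit vector $v\in\mathbb R^m$, a sign $\sigma\in\{-1,1\}$ and a constant $c$ such that $\sigma v^\top\psi v\le c\,d^3$ near $y$.*

(ii) *If $y$ is a local minimizer of $\nu$ on $\Sigma$, they can be chosen so that, near $y$,*
$$\sigma v^\top\psi v\le c\,(|z|\,d^2+d^4). \tag{4}$$

*Proof.* We begin with an observation. Suppose that $\psi=zP$ near $y$ for a smooth matrix function $P$, and that $\{z\ne0\}$ is dense there. By Lemma 3.1, $P$ is singular and positive semidefinite wherever $z\neq0$, and hence everywhere by continuity. Take a unit vector $v\in\ker P(y)$. The smooth function $v^\top Pv$ is nonnegative and vanishes at $y$, so it is $O(d^2)$. Therefore
$$|v^\top\psi v|\le c\,|z|\,d^2. \tag{5}$$

(i) If $\nu(y)\ge3$, then $\psi=O(d^3)$, and any choice works.

If $\nu(y)=1$, we may use $z$ as a coordinate. Since $\psi$ vanishes on $\{z=0\}$, Taylor's formula gives $\psi=zP$ with $P$ smooth. Then (5) holds, and $z=O(d)$.

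Let $\nu(y)=2$. In a chart centered at $y$, write $\psi(\xi)=Q(\xi)+O(d^3)$ with $Q$ homogeneous quadratic, and put $\kappa:=\operatorname{Tr}Q$. Each $Q(\xi)=\lim_{\epsilon\to0}\psi(\epsilon\xi)/\epsilon^2$ is singular and semidefinite, so it vanishes whenever $\kappa(\xi)=0$. If $\kappa\ge0$ everywhere, then $Q\succeq0$, and we take $\sigma=-1$ and any $v$. If $\kappa\le0$ everywhere, we take $\sigma=1$.

Otherwise, take any $\xi,\eta$ with $\kappa(\xi)>0>\kappa(\eta)$. The quadratic polynomial $\theta\mapsto\kappa(\xi+\theta\eta)$ has two distinct real roots. Every entry of $Q(\xi+\theta\eta)$ vanishes at both roots and is therefore a constant multiple of this polynomial. Comparing the constant and the leading coefficients gives
$$Q(\xi)/\kappa(\xi)=Q(\eta)/\kappa(\eta).$$
Since $\xi$ and $\eta$ were arbitrary, $Q=\kappa P$ for one constant singular matrix $P$. Any unit vector $v\in\ker P$ gives $v^\top\psi v=O(d^3)$.

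(ii) If $\nu(y)\ge4$, then $\psi=O(d^4)$. If $\nu(y)=1$, we have already proved (5).

In the two remaining cases, put $k:=\nu(y)$ and choose coordinates with $\partial_1^kz(y)\ne0$. Take a small coordinate box around $y$ on which $\partial_1^kz$ does not vanish and all zeros of $z$ have order at least $k$. By a segment we mean a line through the box parallel to the first axis. After shrinking the box in the other directions, we may assume that the signs of $z$ at the ends of each segment are nonzero and are the same as on the segment through $y$.

**Case $k=2$.** Suppose that $\partial_1^2z>0$; the other sign is symmetric. On each segment, $z$ is strictly convex and positive at both ends. If it took a negative value, it would have a zero with $\partial_1z\ne0$, which is excluded. Hence $z\ge0$ and $\psi\succeq0$ on the box, and (4) holds with $\sigma=-1$.

**Case $k=3$.** On each segment, $z$ has opposite signs at the ends, and so it has a zero. Every zero of $z$ has order at least three and is thus a zero of $w:=\partial_1^2z$. The function $w$ is strictly monotone on each segment. It follows that $\{z=0\}=\{w=0\}$, and this set is a smooth hypersurface.

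Both $\psi$ and $z$ vanish to order at least three along this hypersurface. Using $w$ as a coordinate, we obtain $\psi=w^3\tilde\psi$ and $z=w^3\tilde z$ with $\tilde\psi$ and $\tilde z$ smooth. Since $\nu(y)=3$, we have $\tilde z(y)\ne0$. Thus $\psi=zP$ with $P=\tilde\psi/\tilde z$ smooth, and (5) holds. □

**Proposition 3.1** *For each $y\in\Sigma$ and $X=\varphi(y)$, there are a unit vector $v\in\ker X$ and a sign $\sigma$ such that $y$ is 2-critical for $f_Y\circ\varphi$ whenever*
$$Y=X+\sigma\tau vv^\top,\qquad 0<\tau<\lambda_s^{\rm abs}(X). \tag{6}$$
*For all $y$ in a dense subset of $\Sigma$, they can be chosen so that $y$ is 3-critical.*

*Proof.* Let $g:=f_Y\circ\varphi$. Near $y$ we have $\tau\|A^{-1}\|_2\le1$, and hence
$$\begin{aligned}g-g(y)&=\tfrac12\|\varphi-X\|_F^2-\sigma\tau\,v^\top Dv\\&\ge\|B\|_F^2+\tfrac12\|D\|_F^2-\sigma\tau\,v^\top B^\top A^{-1}Bv-\sigma\tau\,v^\top\psi v\\&\ge\tfrac12\|D\|_F^2-\tau\sigma\,v^\top\psi v .\end{aligned}$$
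The first claim now follows from Lemma 3.2 (i).

Suppose that (4) holds. Since $B=O(d)$, we have $|z|\le\sqrt m\,\|D\|_F+O(d^2)$. For some constant $c'$, it follows that
$$g-g(y)\ge\tfrac12\|D\|_F^2-c'\|D\|_F\,d^2-c'd^4\ge-\big(\tfrac12c'^2+c'\big)d^4 .$$
Thus $y$ is 3-critical.

Finally, $\nu$ attains its minimum on every nonempty relatively open subset of $\Sigma$. Its local minimizers are therefore dense in $\Sigma$, and Lemma 3.2 (ii) applies at each of them. □

## 4 Lower Bounds

We now apply Proposition 3.1 at matrices of rank $r-1$.

**Theorem 4.1** *Let $\mathcal C$ be a closed convex spectral set and $1\le r<n$. Suppose that $\Omega=\mathbb S^n(r)\cap\mathcal C$ contains a matrix of rank $r-1$ and is contained in neither $\mathbb S^n_+$ nor $\mathbb S^n_-$. Let $\varphi$ be any parametrization of $\Omega$.*

(A) *A dense subset of $\{y:\operatorname{rank}\varphi(y)=r-1\}$ consists of points with the following property. For some $v$ and $\sigma$, and for all $Y$ as in (6) with $s=r-1$, the point $y$ is 3-critical for $f_Y\circ\varphi$, but $\varphi(y)$ is not F-stationary for $f_Y$. Hence $\operatorname{ord}(\Omega)\ge4$.*

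(B) *For every penalty $h$, there is a $Y$ such that $f_Y\circ\varphi+h$ has a 2-critical point whose image is not F-stationary. Hence $\operatorname{ord}_{\rm pen}(\Omega)\ge3$.*

*Proof.* We first show that no $X\in\Omega$ of rank $r-1$ is F-stationary for $f_Y$ when $Y$ has the form (6).

By assumption, some matrix in $\Omega$ has an eigenvalue of sign $\sigma$. Its rank is at most $r$. It is therefore orthogonally similar to a matrix $X'$ whose range lies in the $r$-dimensional space $\operatorname{range}X+\mathbb Rv$ and which has $v$ as an eigenvector for that eigenvalue. Since $\mathcal C$ is spectral and convex, the segment from $X$ to $X'$ lies in $\Omega$. Moreover,
$$\langle-\nabla f_Y(X),X'-X\rangle=\sigma\tau\,v^\top X'v>0 .$$
Thus $X$ is not F-stationary.

(A) Apply Proposition 3.1 to each pair $(p,q)$ with $p+q=r-1$.

(B) Choose $y$ with $h(y)=0$ and $\operatorname{rank}\varphi(y)=r-1$. By Proposition 3.1, $y$ is 2-critical for some $f_Y\circ\varphi$ with $Y$ as in (6). Since $h\ge h(y)$, it is also 2-critical for $f_Y\circ\varphi+h$. □

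The loss in objective value is bounded below independently of the parametrization.

**Corollary 4.1** *Let $\Omega=\mathbb S^n(r)\cap\mathcal C_i$ with $i\in\{0,1,2\}$, and put $\tau_0=\infty$, $\tau_1=r^{-1/2}$ and $\tau_2=t$. For every parametrization $\varphi$ of $\Omega$ and every $0<\tau<\tau_i$, there are $Y\in\Omega$ and a 3-critical point $y$ of $f_Y\circ\varphi$ such that*
$$\operatorname{rank}\varphi(y)=r-1,\qquad \varphi(y)\in\operatorname{int}\mathcal C_i,\qquad f_Y(\varphi(y))-\min_\Omega f_Y=\tau^2/2 .$$

*Proof.* Choose $\tau'\in(\tau,\tau_i)$, and let $X_0$ have rank $r-1$ with all nonzero eigenvalues equal to $\tau'$. By Theorem 4.1 (A), we may take $y$ with $X=\varphi(y)$ arbitrarily close to $X_0$. Then $\tau<\lambda^{\rm abs}_{r-1}(X)$, and both $X$ and $Y=X+\sigma\tau vv^\top$ lie in $\operatorname{int}\mathcal C_i$. In particular, $Y\in\Omega$ and $\min_\Omega f_Y=0$. □

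Consequently, the global optimality certificate of [1, Theorem 6.2 (B3)] becomes false if F-stationarity is replaced by third-order criticality in any parametrization of the low-rank ball or box.

These points also delay nearby trajectories. Typical gradient trajectories starting at distance $\delta$ from a strict saddle leave it in time of order $\log(1/\delta)$. Here every trajectory needs time at least of order $\delta^{-2}$.

**Corollary 4.2** *Let $y$ be as in Corollary 4.1, let $g=f_Y\circ\varphi$, and give $\mathcal M$ any Riemannian metric. There are $K,c,\delta_0>0$ such that every trajectory of $-\operatorname{grad}g$ starting within distance $\delta\le\delta_0$ of $y$ stays within distance $K\delta$ of $y$ up to time $c\,\delta^{-2}$.*

*Proof.* The Hessian of $g$ at $y$ is positive semidefinite. By the splitting lemma [7], there are coordinates $(a,b)$ centered at $y$ in which
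$$g=g(y)+\|a\|^2+\tilde g(b),\qquad \tilde g=O(\|b\|^3).$$
By 3-criticality, the cubic term of $\tilde g$ vanishes, so $\nabla\tilde g=O(\|b\|^3)$. The metric is uniformly positive definite near $y$. Along a trajectory, we therefore have, with positive constants $c_j$,
$$\tfrac{d}{dT}\|a\|\le-c_1\|a\|+c_2\|b\|^3,\qquad\|\dot b\|\le c_2(\|a\|+\|b\|^3).$$
Let $\mu(T):=\max_{[0,T]}\|b\|$. Integration gives
$$\|a(T)\|\le c_3\big(e^{-c_1T}\delta+\mu(T)^3\big),\qquad\mu(T)\le c_4\big(\delta+T\mu(T)^3\big).$$
Hence $\mu$ cannot reach $2c_4\delta$ before time $\delta^{-2}/(8c_4^3)$. Until then, $\|a\|=O(\delta)$ as well. □

**Remark 4.1** The paper [1] also studies the stronger notion of an $\alpha$-stationary point, which is a fixed point of the projected gradient step of size $\alpha$. For a fixed $\alpha$, no order of criticality can guarantee this property. Take $\mathcal C=\mathcal C_1$, $n=2$, $r=1$, $X=\operatorname{Diag}(\epsilon,0)$ and $Y=\operatorname{Diag}(\epsilon,-1/2)$ with small $\epsilon>0$. Feasible matrices near $X$ are positive semidefinite, and $X$ is the projection of $Y$ onto $\mathbb S^2_+$. So $X$ is a local minimizer of $f_Y$, and every preimage of $X$ is a local minimizer of $f_Y\circ\varphi$. Yet $X$ is $\alpha$-stationary only for $\alpha\le2\epsilon$.

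## 5 Optimal Parametrizations

In this section, we show that both bounds of Theorem 4.1 are attained. Define
$$\Phi_0(Z):=Z,\qquad\Phi_1(Z):=\frac{2Z}{1+\|Z\|_F^2},\qquad\Phi_2(Z):=2tZ(I+Z^2)^{-1}.$$
Each $\Phi_i$ is smooth, commutes with orthogonal similarity and preserves the kernel. It maps $\mathbb S^n(r)$ onto $\mathbb S^n(r)\cap\mathcal C_i$. We use the map
$$\varphi(U,S):=\Phi_i(USU^\top),\qquad U\in\mathbb R^{n\times r},\ S\in\mathbb S^r,$$
in two ways:

(a) $U$ is restricted to the Stiefel manifold $\{U^\top U=I_r\}$, and $h=0$;

(b) $U$ is unrestricted, and $h(U,S):=\|U^\top U-S^2\|_F^2$.

The function in (b) is a penalty. Indeed, if $Z=V\Lambda V^\top$ with $V^\top V=I_r$ and $\Lambda$ diagonal, then $S=\Lambda^{1/3}$ and $U=V|S|$ give $USU^\top=Z$ and $h=0$. It is modeled on the balancing penalty of Frandsen and Ge for the Tucker decomposition [8].

**Lemma 5.1** *Let $u,w$ be orthonormal vectors, let $u_\beta:=u\cos\beta+w\sin\beta$, and let $G\in\mathbb S^n$. Suppose that a smooth function satisfies, uniformly in $\beta$,*
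$$\gamma(\epsilon,\beta)=\gamma_0+c\,\epsilon\,u_\beta^\top Gu_\beta+O(\epsilon^2),\qquad c\neq0 .$$
*If the origin is 2-critical for $\gamma$, then $u^\top Gu=u^\top Gw=0$. If it is 4-critical, then also $w^\top Gw=0$.*

*Proof.* Put $\ell(\beta):=u_\beta^\top Gu_\beta$. First-order criticality gives $\ell(0)=0$. For a small fixed $\eta>0$, the smooth curve $\epsilon=-\eta c\,\ell(\beta)$ satisfies
$$\gamma-\gamma_0\le-\tfrac12\eta c^2\ell(\beta)^2 .$$
Thus $k$-criticality forces $\ell(\beta)^2=O(|\beta|^{k+1})$. For $k=2$, this gives $\ell'(0)=2u^\top Gw=0$. Then $\ell(\beta)=w^\top Gw\,\sin^2\beta$, and $k=4$ gives $w^\top Gw=0$. □

**Lemma 5.2** *In case* (b), *every 1-critical point of $f\circ\varphi+h$ satisfies $h=0$.*

*Proof.* Let $E:=U^\top U-S^2$. The map $\varphi$ is constant along the curve $(Ue^{\epsilon E},e^{-\epsilon E}Se^{-\epsilon E})$. The derivative of $h$ along this curve at $\epsilon=0$ is
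$$4\|UE\|_F^2+2\|ES+SE\|_F^2 .$$
Hence $UE=0$ and $ES=-SE$, and so $E^2=(U^\top U-S^2)E=-S^2E$. The left side commutes with $S$, whereas the right side anticommutes with $S$. Thus $SE^2=0$, which gives $SE=0$. Therefore $E^2=0$ and $E=0$. □

**Theorem 5.1** *Let $1\le r<n$ and $\Omega=\mathbb S^n(r)\cap\mathcal C_i$ with $i\in\{0,1,2\}$. The construction* (a) *has order at most four, and the construction* (b) *has order at most three. Consequently,*
$$\operatorname{ord}(\Omega)=4,\qquad\operatorname{ord}_{\rm pen}(\Omega)=3 .$$

*Proof.* The lower bounds are in Theorem 4.1. Let $(U,S)$ be 4-critical in case (a) or 3-critical in case (b). Put
$$Z:=USU^\top,\qquad X:=\Phi_i(Z),\qquad G:=\nabla f(X),\qquad s:=\operatorname{rank}X .$$
We first lift the variations of the eigenvectors and nonzero eigenvalues of $Z$. We then determine $G$ on the range of $X$, and finally on its kernel.

**Part 1.** Let $u_1,\dots,u_s$ be any orthonormal eigenvectors of $Z$ for its nonzero eigenvalues $\zeta_1,\dots,\zeta_s$. We claim that $(I,\zeta)$ is 2-critical for
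$$(R,x)\longmapsto f\Big(\Phi_i\Big(R\sum_jx_ju_ju_j^\top R^\top\Big)\Big),\qquad R^\top R=I,\ x\in\mathbb R^s. \tag{7}$$

In case (a), put $e_j:=U^\top u_j$ and compose with the map $(R,x)\mapsto(RU,\sum_jx_je_je_j^\top)$.

In case (b), Lemma 5.2 gives $U^\top U=S^2$. Thus $U=V|S|$, where $V$ is a partial isometry from $\operatorname{range}S$ onto $\operatorname{range}Z$, and $Z=VS^3V^\top$. Put $e_j:=V^\top u_j$ and compose with
$$(R,x)\longmapsto\Big(R\sum_j|x_j|^{1/3}u_je_j^\top,\ \sum_jx_j^{1/3}e_je_j^\top\Big).$$
This map is smooth near $(I,\zeta)$, and $h$ vanishes on its image.

In both cases, $(I,\zeta)$ is sent to $(U,S)$ and the composite objective is (7). This proves the claim.

**Part 2.** Criticality of (7) in $R$ gives $GX=XG$. Hence $G=G_1+G_2$, where $G_1$ is supported on $\operatorname{range}X$ and $G_2$ on $\ker X$. We show that $-G_1\in N^F_{\mathcal C_i}(X)$.

*Case of $\mathcal C_1$.* The matrix $Z$ is a positive multiple of $X$, so we may choose the $u_j$ with $Gu_j=\gamma_ju_j$. The eigenvalues of $X$ are given by $\xi(\zeta)$, where $\xi(x):=2x/(1+\|x\|^2)$.

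If $\|\zeta\|\ne1$, then $\xi$ is a local diffeomorphism at $\zeta$. Hence $\gamma=0$ and $G_1=0$.

If $\|\zeta\|=1$, then $\|X\|_F=1$. Since $\xi$ is the identity on the unit sphere, $\gamma=\rho\zeta$ for some $\rho$. Moreover,
$$\xi((1+\epsilon)\zeta)=\big(1-\tfrac12\epsilon^2+O(\epsilon^3)\big)\zeta,$$
so 2-criticality gives $\rho\le0$. Thus $-G_1=-\rho X$ is normal to $\mathcal C_1$.

*Cases of $\mathcal C_0$ and $\mathcal C_2$.* Here $\Phi_i$ acts on each eigenvalue by $\omega(x)=x$ or by $\omega(x)=2tx/(1+x^2)$. Let $\mathcal E$ be the eigenspace of $X$ for an eigenvalue $\lambda\neq0$. It is invariant under $G$ and is spanned by eigenvectors of $Z$.

Suppose first that $i=2$ and $\lambda=\pm t$. Then $\mathcal E$ is the eigenspace of $Z$ for $\pm1$, and
$$\omega(\pm(1+\epsilon))=\pm t\big(1-\tfrac12\epsilon^2+O(\epsilon^3)\big).$$
Any unit vector $u\in\mathcal E$ can serve as one of the $u_j$. Varying its eigenvalue gives $\pm u^\top Gu\le0$.

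In all other cases, let $u\in\mathcal E$ be a unit eigenvector of $Z$. The derivative of $\omega$ is nonzero at the corresponding eigenvalue. By varying this eigenvalue, we obtain the matrices $X+\epsilon uu^\top$, and so $u^\top Gu=0$. For a unit vector $w\in\mathcal E$ orthogonal to $u$, a further rotation in the plane of $u$ and $w$ gives $X+\epsilon u_\beta u_\beta^\top$. Lemma 5.1 yields $u^\top Gw=0$. Since $Gu\in\mathcal E$, we get $Gu=0$. Hence $G$ vanishes on $\mathcal E$.

These conclusions show that $-G_1\in N^F_{\mathcal C_i}(X)$.

**Part 3.** If $s=r$, then $-G_2\in N^F_{\mathbb S^n(r)}(X)$, and (2) completes the proof. Let $s<r$. It suffices to show that $G_2=0$.

For unit vectors $v\in\ker Z$, the formulas for $\Phi_i$ give, uniformly in $v$,
$$f(\Phi_i(Z+\epsilon vv^\top))=f(X)+c\,\epsilon\,v^\top Gv+O(\epsilon^2), \tag{8}$$
where $c$ equals $1$, $2/(1+\|Z\|_F^2)$ or $2t$, respectively. Since $\operatorname{rank}S=s<r$, there is a unit vector $e\in\ker S$.

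In case (a), $u:=Ue$ is a unit vector in $\ker Z$. Let $w\in\ker Z$ be a unit vector orthogonal to $u$, and let $R_\beta$ be the rotation in their plane that takes $u$ to $u_\beta$. The pair $(R_\beta U,S+\epsilon ee^\top)$ represents $Z+\epsilon u_\beta u_\beta^\top$. By (8) and Lemma 5.1,
$$u^\top Gu=u^\top Gw=w^\top Gw=0 .$$
Since $w$ was arbitrary, $G_2=0$.

In case (b), we have $Ue=0$, and $U^\top v=0$ for every unit vector $v\in\ker Z$. For $\sigma=\pm1$, the curve
$$(U+\beta ve^\top,\ S+\sigma\beta ee^\top)$$
satisfies $h=0$ and represents $Z+\sigma\beta^3vv^\top$. By (8), 3-criticality forces $v^\top Gv=0$. Again $G_2=0$. □

**Example 5.1** Let $r=1$, $\mathcal C=\mathcal C_0$ and $Y=vv^\top$ with $\|v\|=1$. Construction (a) is $\varphi(u,\theta)=\theta uu^\top$ with $\|u\|=1$, and
$$f_Y(\varphi(u,\theta))=\tfrac12+\tfrac12\big(\theta-(u^\top v)^2\big)^2-\tfrac12(u^\top v)^4 .$$
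Every point with $\theta=0$ and $u\perp v$ is 3-critical, and a fourth-order descent is obtained along $\theta=(u^\top v)^2$. This is the degenerate saddle $x^2y+y^2$ pictured in [6]. By contrast, one projected gradient step of size one from $X=0$ reaches $Y$. Theorem 4.1 shows that no change of parametrization removes all such 3-critical points.

## 6 Rank Relaxations

We finally ask how much $\mathbb S^n(r)$ must be enlarged to lower its order. We consider closed sets that, like $\mathbb S^n(r)$, are invariant under all congruences $X\mapsto QXQ^\top$ with $Q$ invertible.

By Sylvester's law of inertia, the nonempty sets of this kind that contain only singular matrices are exactly
$$\mathbb S^n(\mathcal D):=\{X:\operatorname{In}(X)\in\mathcal D\},$$
where $\mathcal D$ is a nonempty subset of $\{(p,q)\in\mathbb Z_{\ge0}^2:p+q<n\}$ that is closed under decreasing either coordinate. We call $\mathcal D$ a *rectangle* if $\mathcal D=\{0,\dots,a\}\times\{0,\dots,b\}$. In that case,
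$$\mathbb S^n(\mathcal D)=\{UU^\top-VV^\top:U\in\mathbb R^{n\times a},\ V\in\mathbb R^{n\times b}\}.$$

**Lemma 6.1** *Let $X\in\mathbb S^n(\mathcal D)$ have inertia $(p,q)$, and let $G=\nabla f(X)$. Then $X$ is F-stationary on $\mathbb S^n(\mathcal D)$ if and only if*
$$GX=0,\qquad G\succeq0\ \text{ if }(p+1,q)\in\mathcal D,\qquad G\preceq0\ \text{ if }(p,q+1)\in\mathcal D. \tag{9}$$

*Proof.* Necessity follows from the curves $(I+\epsilon E)X(I+\epsilon E)^\top$ with $E\in\mathbb R^{n\times n}$, and $X\pm\epsilon vv^\top$ with $v\in\ker X$.

Conversely, assume (9). Let $X'\in\mathbb S^n(\mathcal D)$ be close to $X$, with Schur complement $\psi$ as in (3), and let $G_2$ be the kernel block of $G$. Then
$$\langle G,X'-X\rangle=\langle G_2,\psi\rangle+O(\|X'-X\|_F^2).$$
The matrix $\psi$ can have a positive eigenvalue only if $(p+1,q)\in\mathcal D$, and a negative one only if $(p,q+1)\in\mathcal D$. Hence $\langle G_2,\psi\rangle\ge0$. □

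**Theorem 6.1** *Let $\mathcal D\ne\{(0,0)\}$ be as above.*

(A) *If $\mathcal D$ is a rectangle, then $\operatorname{ord}(\mathbb S^n(\mathcal D))=2$.*

(B) *Otherwise, $\operatorname{ord}(\mathbb S^n(\mathcal D))=4$ and $\operatorname{ord}_{\rm pen}(\mathbb S^n(\mathcal D))\ge3$.*

*Proof.* (A) The upper bound adapts the argument for $LR^\top$ in [4]. Let $J:=\operatorname{Diag}(I_a,-I_b)$ and $\varphi(W):=WJW^\top$. Let $W$ be 2-critical, and put $X=\varphi(W)$ and $G=\nabla f(X)$. The first-order condition gives $GW=0$, so $GX=0$. The second-order condition in the direction $v\xi^\top$ is
$$2(\xi^\top J\xi)\,v^\top Gv+\nabla^2f(X)[\dot X,\dot X]\ge0,\qquad\dot X:=v(WJ\xi)^\top+(WJ\xi)v^\top. \tag{10}$$

Suppose that $n_+(X)<a$. Then $\ker(WJ)$ contains some $\xi\ne0$ with $\xi^\top J\xi\ge0$. Otherwise $J$ would be negative definite on this kernel. It would then have $a$ positive directions on the $J$-orthogonal complement, which is $\operatorname{range}W^\top$, and this would give $n_+(X)=a$.

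Apply (10) to $\xi+\epsilon J\xi$ with $\epsilon>0$. The coefficient of $v^\top Gv$ is at least $4\epsilon\|\xi\|^2$, and $\dot X=O(\epsilon)$. Letting $\epsilon\to0$ gives $G\succeq0$. Symmetrically, $n_-(X)<b$ gives $G\preceq0$. Thus (9) holds.

To exclude order one, take any parametrization and a point $y$ with $\varphi(y)=0$. The image of the differential at $y$ consists of singular matrices, so some $G\ne0$ is orthogonal to it. Then $y$ is 1-critical for both objectives $\pm\langle G,\cdot\rangle$, and at least one of them violates (9).

(B) **Lower bounds.** Let $a$ and $b$ be the largest first and second coordinates that occur in $\mathcal D$. Since $\mathcal D$ is not a rectangle, $(a,b)\notin\mathcal D$. Choose a minimal element of $(\{0,\dots,a\}\times\{0,\dots,b\})\setminus\mathcal D$. Both of its coordinates are positive, so it has the form $(p+1,q+1)$. By minimality, $(p+1,q)$ and $(p,q+1)$ belong to $\mathcal D$.

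Condition (P) holds for $(p,q)$. By (9), no matrix of inertia $(p,q)$ is F-stationary for $f_Y$ with $Y$ as in (6). Proposition 3.1 now gives both lower bounds, exactly as in Theorem 4.1.

**Upper bound.** We prove by induction on $n$ that every $\mathbb S^n(\mathcal D)$ has order at most four. This is trivial for $\mathcal D=\{(0,0)\}$, and the other rectangles are covered by (A). In the remaining cases, $\mathcal D$ contains $(1,0)$ and $(0,1)$. Put
$$\mathcal D_+:=\{(p,q)\in\mathbb Z^2_{\ge0}:(p+1,q)\in\mathcal D\},\qquad\mathcal D_-:=\{(p,q)\in\mathbb Z^2_{\ge0}:(p,q+1)\in\mathcal D\}.$$
Let $\varphi_\pm$ be parametrizations of $\mathbb S^{n-1}(\mathcal D_\pm)$ of order at most four. Let $\chi(\theta):=e^{-1/\theta}$ for $\theta>0$ and $\chi(\theta):=0$ otherwise. For invertible $Q$ and real $\theta$, define
$$\varphi(Q,\theta,y_+,y_-):=Q\operatorname{Diag}\big(\theta,\ \chi(\theta)\varphi_+(y_+)+\chi(-\theta)\varphi_-(y_-)\big)Q^\top .$$
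This map is smooth, and its image is $\mathbb S^n(\mathcal D)$. Consider a 4-critical point, with image $X$ and gradient $G=\nabla f(X)$.

If $\theta=0$, then $X=0$. Let $u$ be the normalized first column of $Q$. Varying $\theta$ and replacing $Q$ by $R_\beta Q$ produces a function as in Lemma 5.1, for any unit vector $w\perp u$. Hence $G=0$.

If $\theta>0$, criticality in $Q$ gives $GX=0$. Therefore $Q^\top GQ=\operatorname{Diag}(0,G')$ for some $G'\in\mathbb S^{n-1}$. The point $y_+$ is 4-critical for $\tilde f\circ\varphi_+$, where
$$\tilde f(Z):=f\big(Q\operatorname{Diag}(\theta,\chi(\theta)Z)Q^\top\big).$$
The gradient of $\tilde f$ at $\varphi_+(y_+)$ is $\chi(\theta)G'$. By the induction hypothesis, $G'$ satisfies the sign conditions in (9) for $\mathcal D_+$. Since $\operatorname{In}(X)=(1,0)+\operatorname{In}(\varphi_+(y_+))$, these are exactly the sign conditions for $G$ and $\mathcal D$. The case $\theta<0$ is symmetric. □

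**Corollary 6.1** *Let $\Omega\supseteq\mathbb S^n(r)$ be closed and congruence-invariant. If $\operatorname{ord}(\Omega)\le3$ or $\operatorname{ord}_{\rm pen}(\Omega)\le2$, then $\Omega$ contains a matrix of rank at least $\min\{2r,n\}$. For $2r<n$, this bound is attained by $UU^\top-VV^\top$ with $U,V\in\mathbb R^{n\times r}$.*

*Proof.* If $\Omega$ contains a nonsingular matrix, there is nothing to prove. Otherwise $\Omega=\mathbb S^n(\mathcal D)$, and $\mathcal D$ is a rectangle by Theorem 6.1 (B). It contains $(r,0)$ and $(0,r)$, and hence $(r,r)$. The last statement is Theorem 6.1 (A). □

## 7 Conclusions

The three low-rank spectral sets of [1] have parallel first-order theories, but they differ under smooth parametrization. Second-order criticality guarantees F-stationarity for the spectrahedron. For the ball and the box, the best possible order is four, or three with a penalty. Within closed congruence-invariant sets, second order can be restored only by raising the rank to at least $\min\{2r,n\}$.

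For the other convex spectral sets covered by Theorem 4.1, we have proved only the lower bounds, and their exact orders remain to be determined. We have also not determined how much extra rank is needed when the relaxation is not congruence-invariant.

## References

1. Li, X., Xiu, N., Zhou, S.: Matrix optimization over low-rank spectral sets: stationary points and local and global minimizers. Journal of Optimization Theory and Applications **184**, 895–930 (2020)
2. Burer, S., Monteiro, R.D.C.: A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Mathematical Programming **95**(2), 329–357 (2003)
3. Journée, M., Bach, F., Absil, P.A., Sepulchre, R.: Low-rank optimization on the cone of positive semidefinite matrices. SIAM Journal on Optimization **20**(5), 2327–2351 (2010)
4. Ha, W., Liu, H., Barber, R.F.: An equivalence between critical points for rank constraints versus low-rank factorizations. SIAM Journal on Optimization **30**(4), 2927–2955 (2020)
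5. Levin, E., Kileel, J., Boumal, N.: The effect of smooth parametrizations on nonconvex optimization landscapes. Mathematical Programming **209**, 63–111 (2025). arXiv:2207.03512
6. Anandkumar, A., Ge, R.: Efficient approaches for escaping higher order saddle points in non-convex optimization. In: Conference on Learning Theory (2016). arXiv:1602.05908
7. Gromoll, D., Meyer, W.: On differentiable functions with isolated critical points. Topology **8**, 361–369 (1969)
8. Frandsen, A., Ge, R.: Optimization landscape of Tucker decomposition. Mathematical Programming **193**, 687–712 (2022)
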